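# SUPERVISION BUDGETS FOR SELECTIVE DISTILLATION: ENTROPY GAMES AND A GROWTH CLASSIFICATION FOR FINITE-STATE TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal safety certificate keeps a student near its teacher at selected histories and near its base elsewhere. How many histories must be selected? An entropy law is known for a family of routing tasks in which supervising the route never helps. We study general tasks with finitely many actions and compact convex envelopes, which need not be nested. First, the best certificate is the value of a game played with an entropy allowance, up to a fixed risk tolerance and an $O(\sqrt H)$ shift in the log budget at horizon $H$. We then classify the minimum budget for every stationary finite-state task, along residue classes of $H$ and outside a countable set of risk targets. Polynomial budgets have exact order $H^d$ for an integer $d$. Exponential budgets are $e^{gH+o(H)}$, with $g$ in a finite set of entropy rates. We give formulas for both $d$ and $g$. No intermediate growth occurs for binary actions, polytopes, or Kullback–Leibler balls, whereas other convex envelopes can require stretched-exponential budgets. The results count context constraints on an otherwise unrestricted student.

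## 1 INTRODUCTION

A teacher label affects a safety certificate twice. It restricts the action at one history. It also changes which later histories are likely, and therefore how many further labels are needed. A label can be valuable even where the decision has no direct bearing on failure.

Anonymous (2027) formulated the resulting placement problem and solved it for biased routing followed by a repeated hazard. In that family, an exchange argument removes all labels from the route, and the budget exponent is the routing entropy. The argument uses identical subtrees and a monotone allocation. Neither is available for a general protocol.

Two simple estimates fail in general. Counting reachable histories charges for branches that a certificate can afford to ignore. The entropy of the base or the teacher overlooks the fact that both supervisor and student can change the trajectory law. In Section 6, two states suffice to make the correct exponent smaller than both entropy rates.

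We prove three results. First, for any finite task with compact convex envelopes, choosing a fixed set of histories is approximately equivalent to a sequential game with one scalar resource. Second, for stationary finite-state tasks, we determine the limiting risk at exponential and polynomial budgets, apart from critical rates and along residue classes of the horizon. This gives the exponent or the exact polynomial degree for all but countably many targets. Third, a closure condition on the envelopes excludes intermediate growth at those targets. The usual envelopes satisfy it, and the conclusion can fail without it.

## 2 WHAT A SUPERVISION BUDGET CERTIFIES

A *task* has a finite action set $A$ with $|A|\ge2$, a horizon $H\ge1$, and a terminal loss $y:A^H\to[0,1]$. Each nonterminal history $h$ has a base envelope $K_h^0$ and a teacher envelope $K_h^1$. Both are nonempty compact convex sets of distributions on $A$.

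A selection $M$ gives history $h$ the label $\sigma=\mathbf 1\{h\in M\}$. Following Anonymous (2027), define

$$\mathcal R(M)=\sup\big\{\mathbb E_qy:\ q_h\in K_h^{\mathbf 1\{h\in M\}}\text{ for every }h\big\}. \tag{1}$$

We study the best certificate at budget $B$ and the minimum budget for target $r$:

$$F(B)=\min_{|M|\le B}\mathcal R(M),\qquad B^*(r)=\min\{|M|:\mathcal R(M)\le r\}.$$

Let $\mathcal R_M(h)$ be the worst continuation loss from $h$. It satisfies

$$\mathcal R_M(h)=\max_{q\in K_h^\sigma}\sum_aq(a)\mathcal R_M(ha).$$

An environment step is modeled by two equal singleton envelopes, and an adversarial input by two full simplices. Risk minus a multiple of utility is covered after rescaling the loss.

Logarithms are natural. We write $\operatorname{Ent}(q)$ for Shannon entropy, $q(h)$ for the probability of a history, and $e_a$ for the point mass at action $a$.

## 3 ARBITRARY TASKS AND THE ENTROPY GAME

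At each step of the *entropy game*, the supervisor announces a label $\sigma$. The student then announces $q\in K_h^\sigma$, and an action is drawn from $q$. An allowance $L$ decreases by $\operatorname{Ent}(q)$ whatever the label. Label 1 is permitted only while the allowance is nonnegative. The value is

$$W_h(L)=\min_{\sigma\text{ permitted}}\ \sup_{q\in K_h^\sigma}\sum_aq(a)W_{ha}\big(L-\operatorname{Ent}(q)\big), \tag{2}$$

with $W_h=y(h)$ at leaves. Write $W$ for the root value.

**Theorem 1 (Budgets and entropy allowances).** *For every task, $B\ge1$, and $\epsilon\in(0,1)$, put*

$$\Delta=(2+\log|A|)\sqrt{H/\epsilon}+\log(H/\epsilon).$$

*Then*

$$W(\log B+\Delta)-2\epsilon\ \le\ F(B)\ \le\ W(\log B-\Delta)+2\epsilon. \tag{3}$$

**Key argument.** After accumulating much more than $\log B$ entropy, a student is unlikely to meet any given set of $B$ histories. This proves the lower bound.

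The upper bound is harder. The game's supervisor sees the student's distributions, whereas the student in (1) sees the entire selection. Minimax first produces a random selection that works when its labels are revealed only along the trajectory. We then remove both the randomness and the secrecy. Dividing the budget among children in proportion to their expected needs loses a single factor $1/\epsilon$, which does not compound with depth. Appendix A has the proof. □

Theorem 1 allows arbitrary history dependence. To evaluate the budget at long horizons, we now assume a finite state description.

## 4 FINITE STATES AND EXPONENTIAL BUDGETS

A *finite-state task* has a finite state set $S$, an update $(s,a)\mapsto sa$, and envelopes $K_s^\sigma$ that depend only on the state. After $H$ steps comes a *closing task* of fixed depth, determined by the current state. Depth zero gives an ordinary terminal loss. None of these data depends on $H$. We do not assume irreducibility or full support.

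**The two extreme budgets.** Let $y^+(s)$ be the closing task's certificate with no selection, and $y^-(s)$ its best certificate with an unlimited budget. Put

$$\langle q,f\rangle_s=\sum_aq(a)f(sa),\qquad T_\sigma f(s)=\max_{q\in K_s^\sigma}\langle q,f\rangle_s,\qquad T=\min(T_0,T_1).$$

With $n$ steps left before the closing task, the empty selection has value $T_0^ny^+$. The best selection has value $T^ny^-$.

Both $T_0$ and $T$ are nonexpansive in the sup norm. Every bounded orbit of a sup-norm nonexpansive self-map of $\mathbb R^S$ converges to a periodic orbit (Nussbaum, 1990; Sine, 1990). Hence, for some integer $p\ge1$, the limits

$$v^+(s,j)=\lim_{n\to\infty,\ n\equiv j\ (p)}T_0^ny^+(s),\qquad v^-(s,j)=\lim_{n\to\infty,\ n\equiv j\ (p)}T^ny^-(s) \tag{4}$$

exist. They satisfy $0\le v^-\le v^+\le1$.

We work on $X=S\times\mathbb Z_p$, with update $(s,j)a=(sa,j-1)$. For $x=(s,j)$, the quantities $F_H(x;B)$ and $B_H^*(x;r)$ refer to initial state $s$. *All limits in $H$ are taken within the residue class $j$.*

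**Plans.** A *plan* is a map $\pi:X\to\{0,1,\mathrm{stop}\}$. At a *continuing* state it prescribes a label. At a stop state it ends supervision.

An *invariant pair* for $\pi$ consists of a distribution $m$ on the continuing states and choices $q_x\in K_x^{\pi(x)}$ under which $m$ is stationary. The plan's entropy rate is

$$g(\pi)=\max_{(m,q)\text{ invariant}}\ \sum_xm_x\operatorname{Ent}(q_x), \tag{5}$$

with $g(\pi)=0$ if there is no invariant pair. Its risk $R_\pi$ is the least function $f$ satisfying

$$f\ge v^-,\qquad f(x)\ge v^+(x)\ \text{ at stop states},\qquad f(x)\ge T_{\pi(x)}f(x)\ \text{ at continuing states}. \tag{6}$$

This function exists because the constant 1 satisfies (6), and pointwise infima preserve the inequalities. There are $3^{|X|}$ plans, independently of the horizon.

**Theorem 2 (A finite staircase).** *For every finite-state task, every $x\in X$, and every $\rho>0$ outside the finite set $\{g(\pi)\}$,*

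$$\lim_{H\to\infty}F_H(x;e^{\rho H})=\Phi_x(\rho):=\min\{R_\pi(x):g(\pi)\le\rho\}. \tag{7}$$

Thus, between consecutive critical rates, even an exponential increase in budget has no limiting effect on the certificate.

**Key argument.** A plan determines one Markov source that covers every student obeying it. Selecting that source's likely histories gives the upper bound.

The converse must handle arbitrary selections, which can depend on the full history and horizon. We introduce a stationary stopping game that pays the student a reward of order $1/H$ for entropy above a prescribed rate. Its fixed points yield both a plan of small entropy rate and a response to every selection. The student can then either secure the plan's risk directly or accumulate enough entropy to leave the selected set. Appendix B makes this precise. □

## 5 POLYNOMIAL BUDGETS AND THE GROWTH CLASSIFICATION

Zero entropy rate does not imply a bounded budget. A student may wait in a deterministic cycle and choose when to leave it.

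An *idle cycle* of $\pi$ is a simple directed cycle of continuing states on which each action $a_x$ satisfies $e_{a_x}\in K_x^{\pi(x)}$. Suppose $g(\pi)=0$. Then each state on an idle cycle has a unique idle action $a_x$, since averaging the flows of two cycles that disagree there would give positive entropy. Consequently the idle cycles are disjoint. Every invariant pair is supported on them and uses only idle actions.

Define functions $\Psi_d$ recursively, beginning with $\Psi_{-1}=v^+$. Given $w=\Psi_{d-1}$ and a plan with $g(\pi)=0$, let $R_\pi^w$ be the least $f\ge v^-$ such that

$$f(x)\ge\begin{cases}w(x),&x\text{ is a stop state},\\[2pt] \displaystyle\max_{q\in K_x^{\pi(x)}}\Big[q(a_x)f(xa_x)+\sum_{a\ne a_x}q(a)w(xa)\Big],&x\text{ is on an idle cycle},\\[2pt] T_{\pi(x)}f(x),&\text{otherwise}.\end{cases} \tag{8}$$

Set $\Psi_d(x)=\min_\pi R_\pi^w(x)$, minimizing over plans with $g(\pi)=0$. When $d=0$, also require $\pi=0$ on every idle cycle. The plan that stops everywhere shows that $v^-\le\Psi_d\le\Psi_{d-1}$. Let $\Psi_\infty=\lim_d\Psi_d$.

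**Theorem 3 (Integer degrees).** *For every finite-state task, $x\in X$, and integer $d\ge0$:*

*(a) For each $\delta>0$ there is $C$ such that $F_H(x;CH^d)\le\Psi_d(x)+\delta$ for all large $H$.*

*(b) If $B_H=o(H^{d+1})$, then $\liminf_HF_H(x;B_H)\ge\Psi_d(x)$.*

**Key argument.** Covering all departure times from an idle cycle multiplies the subsequent budget by order $H$. Conversely, a student that leaves with probability slightly larger than $1/H$ per step usually enters a subtree with one fewer power of $H$ in its budget. A second stopping game turns this observation into an induction over arbitrary selections. See Appendix C. □

An envelope $K$ has *closed exits* if, whenever $e_a\in K$, the set of conditional distributions

$$\{q(\,\cdot\mid\text{action}\ne a):q\in K,\ q\ne e_a\}$$

is closed.

**Theorem 4 (No intermediate regime for standard envelopes).** *Every finite-state task satisfies $\Psi_\infty(x)\ge\Phi_x(0)$. Equality holds if all envelopes have closed exits. This includes binary intervals, polytopes, envelopes containing no point mass, and Kullback–Leibler (KL) balls in either direction.*

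**Key argument.** With closed exits, a student following a zero-entropy plan takes a bounded expected number of non-idle actions. Histories with a bounded number of such actions are polynomially many. Appendix C.4 gives the details. □

**Corollary 5 (Growth classification).** *Fix a finite-state task and $x\in X$. Exclude the countably many targets $v^-(x)$, $R_\pi(x)$, and $\Psi_d(x)$ for $-1\le d\le\infty$. Every other target falls in one row below.*

| Target | Minimum budget $B_H^*(x;r)$ |
|---|---|
| $r>v^+(x)$ | eventually zero |
| $\Psi_d(x)<r<\Psi_{d-1}(x)$ | $\Theta(H^d)$ |
| $\Phi_x(0)<r<\Psi_\infty(x)$ | both $H^{\omega(1)}$ and $e^{o(H)}$ |
| $v^-(x)<r<\Phi_x(0)$ | $e^{gH+o(H)}$, where $g=\min\{g(\pi):R_\pi(x)<r\}>0$ |
| $r<v^-(x)$ | eventually infeasible |

*The third row is empty when all envelopes have closed exits.*

*Proof.* The first and last rows follow from (4). In the second row, Theorem 3(a) gives the upper bound. A subsequence with budget $o(H^d)$ would contradict Theorem 3(b) at degree $d-1$, or (4) when $d=0$. The third row follows from Theorem 3(b) at every degree and Theorem 2 at small $\rho$.

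For large $\rho$ the budget is unrestricted, so Theorem 2 gives $\min_\pi R_\pi(x)=v^-(x)$. The number $g$ in the fourth row is therefore defined. Apply Theorem 2 just below and just above it. The final assertion is Theorem 4. □

## 6 EXAMPLES

In Sections 6.2–6.4, a *final check* is a one-step closing task that fails if unselected and is safe if selected.

### 6.1 ROUTING WITH A REPEATED HAZARD

The model of Anonymous (2027) has one routing state. Its base interval has lower endpoint $\ell\in(1/2,1)$, its teacher interval contains $1/2$, and its hazard is the closing task. There are three plans. Stopping retains the unsupervised risk. Labels 0 and 1 both attain the lowest risk, with rates $h_2(\ell)$ and 1 bits respectively, where $h_2$ is binary entropy. Corollary 5 recovers their entropy law at interior targets.

### 6.2 A ROUTER WORTH SUPERVISING

Take two states, each with actions "stay" and "switch", followed by a final check. All envelopes are singletons. The base switches with probability $0.1$ at the first state and $0.01$ at the second. The teacher is uniform at both.

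Switching probabilities $\alpha,\beta$ give an entropy rate of

$$\frac{\beta h_2(\alpha)+\alpha h_2(\beta)}{\alpha+\beta}\quad\text{bits}.$$

Any plan with a stop state has risk 1. The remaining plans have risk 0 and the following rates.

| Supervised states | Neither | First | Second | Both |
|---|---|---|---|---|
| Bits per step | 0.116 | 0.099 | 0.557 | 1 |

For every target in $(0,1)$, supervising the first state saves an exponential factor. The teacher there has more entropy than the base, but it moves the student into a more predictable state. The rule that routers need no supervision therefore fails with two states, even for a biased base and a uniform teacher.

### 6.3 EVERY POLYNOMIAL DEGREE IN ONE TASK

At a waiting state, both envelopes allow any mixture of waiting and making an attempt. An attempt leads to a fair coin, which either returns the process to the waiting state or sends it to a safe sink. Episodes ending at the waiting state face a final check. All others are safe.

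The student can realize any specified schedule of $d$ returns with probability $2^{-d}$. A target below $2^{-d}$ thus requires all $\Theta(H^d)$ corresponding checks. Selecting every check reached after at most $d$ returns leaves risk at most $2^{-d-1}$. Hence

$$B_H^*(r)=\Theta(H^d)\qquad\text{for }2^{-d-1}<r<2^{-d}.$$

### 6.4 INTERMEDIATE GROWTH WITHOUT CLOSED EXITS

Fix $\beta>1$. At a live state, actions 0 and 1 stay, and action 2 enters a safe sink. Both envelopes are $\{q:q(2)\ge q(1)^\beta\}$. Surviving episodes face a final check. Then, for every $r\in(0,1)$,

$$\log B_H^*(r)=\Theta\big(H^{1-1/\beta}\log H\big). \tag{9}$$

For the upper bound, the expected sum of $q(2)$ over live steps is at most 1. By Hölder's inequality, the expected number of ones is at most $H^{1-1/\beta}$. By Markov's inequality, it suffices to select the checks after strings with at most $H^{1-1/\beta}/r$ ones.

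For the lower bound, take $q(1)=cH^{-1/\beta}$ and $q(2)=c^\beta/H$, where $e^{-c^\beta}>r$. With probability $e^{-c^\beta}-o(1)$, the student survives with at least $(c/2)H^{1-1/\beta}$ ones. Each such string has probability $\exp(-\Omega(H^{1-1/\beta}\log H))$. The selection must cover a constant total mass of them.

## 7 RELATED WORK

The certificate, the replacement of a base envelope by a teacher envelope, and the routing entropy law are due to Anonymous (2027). Evaluating a fixed selection is rectangular robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). Their routing theorem gives an exact allocation at each horizon. Our results are approximate or asymptotic, and remove its structural assumptions. Statistical evidence for sequential risk (Yanambaka Venkata et al., 2026) and imitation from noisy experts (Sriraman et al., 2026) concern different resources.

Bounding the size of a likely set through its log probabilities is the information-spectrum method, in which mixed sources already produce staircases (Han, 2003). The maximum-entropy coding inequality comes from Topsøe (1979) and Grünwald & Dawid (2004). In our problem the selected set also changes the source. Biondi et al. (2014) and Savas et al. (2020) use end components to determine when a single controller can generate bounded or unbounded total entropy. Our idle cycles use the same structure. The polynomial–exponential alternative for regular languages (Szilard et al., 1992) is the analogue in which every permitted string is counted.

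The entropy games of Asarin et al. (2016) and Akian et al. (2019) optimize the growth of a weighted number of paths. They do not allow a prescribed probability of leaving the covered set. Krishna et al. (2026) study games with distributional entropy objectives. Our auxiliary fixed points use the operators of Shapley (1953) and the stopping games of Dynkin (1969). We also use the behavioral representation of mixed strategies (Kuhn, 1953) and the collapse of end components (de Alfaro, 1997). The contribution here is to reduce optimal static selection to such games and obtain matching growth bounds.

## 8 DISCUSSION

In a finite-state task, the cost of a certificate depends on how much variation remains possible before supervision can end. Persistent random choice produces an exponential cost. Freedom to delay produces powers of the horizon. A teacher label can reduce either cost by changing where the student spends its time.

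**Using the result.** The limits $v^-$ and $v^+$ identify the targets that supervision can affect. Plans of zero entropy rate identify the subexponential range. For lower targets, (7) gives the exponent, and Appendix B.2 constructs a selection attaining it.

The classification concerns one scalar loss and a fixed task. It does not cover simultaneous worst-case constraints on several losses, targets that vary with $H$, or the excluded targets. At the lowest attainable risk, even the routing example has a different exponent. We give no convergence rate or efficient method for optimizing over plans. Finally, (1) allows the student to vary freely within every envelope, so the lower bounds are not query lower bounds for a restricted neural class.

## AI USE STATEMENT

This paper was produced by an AI system. The proofs have not been machine-checked.

## A PROOF OF THEOREM 1

### A.1 ENTROPY AND THE PROBABILITY OF A HISTORY

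For any distribution $q$ on $A$ and $a\sim q$,

$$\Pr\{-\log q(a)>\log|A|+t\}\le e^{-t}.$$

Thus $-\log q(a)$ has second moment at most $(2+\log|A|)^2$. Under any policy,

$$Z_t=-\log q(h_t)-\sum_{i<t}\operatorname{Ent}(q_{h_i})$$

is a martingale. The $L^2$ maximal inequality gives

$$\Pr\Big\{\max_{t\le H}|Z_t|>(2+\log|A|)\sqrt{H/\epsilon}\Big\}\le\epsilon. \tag{10}$$

### A.2 THE LOWER BOUND

Fix $|M|\le B$ and put $L=\log B+\Delta$. Let the student answer the labels of $M$ with choices arbitrarily close to the suprema in (2). If a label is not permitted, let it continue with any feasible choices. Stopping the value process at the first such label gives

$$\mathcal R(M)\ge W(L)-\Pr\{\text{some label is not permitted}\},$$

up to an arbitrarily small error.

A forbidden label occurs at a selected history whose accumulated entropy exceeds $L$. Selected histories of probability at most $\epsilon/B$ have total probability at most $\epsilon$. At any other such history, the event in (10) occurs. The exceptional probability is therefore at most $2\epsilon$.

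### A.3 A RANDOM SELECTION

The *width* of a selection is the number of its histories that have no selected proper descendant. A selection has size at most $H$ times its width. Put $L=\log B-\Delta$ and $N=\epsilon B/H$.

A *reactive student* chooses a feasible distribution using only the current history and the labels along it, including the current label. Fix such a student and play an optimal supervisor strategy for (2) against it. This assigns a label and a probability to every history. Unselect all histories of probability less than $1/N$.

The resulting selection has width at most $N$, because histories with no prefix relation are disjoint events. The play changes only upon reaching a formerly selected history of probability less than $1/N$. Its accumulated entropy is at most $L$, and

$$\log N-L=(2+\log|A|)\sqrt{H/\epsilon}.$$

By (10), this selection has loss at most $W(L)+\epsilon$ against the fixed student.

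A mixture of two reactive students is equivalent to a reactive student. At each history, average their distributions using the posterior weights given the path and its labels. Convexity keeps the average feasible. Hence their payoff vectors, indexed by the finitely many selections of width at most $N$, form a convex set.

This set misses the open orthant in which every coordinate exceeds $W(L)+\epsilon$. A separating hyperplane gives a random selection $\mathbf M$ of width at most $N$ whose expected loss against every reactive student is at most $W(L)+\epsilon$.

### A.4 REMOVING RANDOMNESS AND SECRECY

Let $z$ specify a history $h$ and labels at its proper prefixes, with those labels having positive probability under $\mathbf M$. Conditional on them, let $n(z)$ be the expected width of $\mathbf M$ in the subtree rooted at $h$. Let $V(z)$ be the largest conditional loss attainable by a reactive student. The student's own actions reveal nothing further about $\mathbf M$, so

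$$V(z)=\sum_\sigma\Pr(\sigma\mid z)\max_{q\in K_h^\sigma}\sum_aq(a)V(z,\sigma,a).$$

Let $G_h(t)$ be the least value of $\mathcal R_M(h)$ over deterministic selections of width at most $t$ in that subtree. If $n(z)=0$, then $G_h(0)=V(z)$. We claim that

$$G_h(t)\le V(z)+n(z)/t\qquad(t>0). \tag{11}$$

Use backward induction. Leaves are immediate.

If $t<1$, only the empty selection is allowed. The random selection is nonempty in the subtree with conditional probability at most $n(z)$. A reactive student that uses the worst policy for the empty selection therefore obtains at least $G_h(t)-n(z)$. This proves (11) in this case.

If $t\ge1$, fix a label $\sigma$ of positive conditional probability. Put $n_a=n(z,\sigma,a)$ and $n_\sigma=\sum_an_a$. Give $h$ label $\sigma$, and give child $a$ the width allowance $tn_a/n_\sigma$, interpreted as zero when $n_a=0$. The total width is at most $\max(1,t)=t$. Induction yields

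$$G_h(t)\le\max_{q\in K_h^\sigma}\sum_aq(a)V(z,\sigma,a)+n_\sigma/t.$$

Average over $\sigma$ and use $\mathbb E n_\sigma\le n(z)$. This proves (11).

At the root, take $t=B/H=N/\epsilon$. The resulting selection has size at most $B$ and certificate at most $W(L)+2\epsilon$. □

## B PROOF OF THEOREM 2

Throughout Appendices B and C, $x_t$ is the extended state at time $t$. We repeatedly use the following consequences of (4), which hold uniformly as the remaining horizon tends to infinity:

- Every selection has continuation value at least $v^--o(1)$.
- The best unrestricted selection has continuation value $v^-+o(1)$.
- A subtree containing no selected history has continuation value $v^++o(1)$.

Also, $\mathcal R(M)\ge\mathbb E\mathcal R_M(h_\theta)$ for every feasible student and stopping time $\theta$.

### B.1 A POTENTIAL FOR THE ENTROPY RATE

**Lemma 6.** *Consider the inequalities*

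$$\operatorname{Ent}(q)+\langle q,b\rangle_x\le\rho+b(x)\qquad(x\text{ continuing},\ q\in K_x^{\pi(x)}). \tag{12}$$

*If they have a solution $b:X\to\mathbb R$ and $\rho\ge0$, then $g(\pi)\le\rho$. They have a solution whenever $\rho>g(\pi)$.*

*Proof.* For the first assertion, average (12) over an invariant pair.

For the second, assume that some state is continuing. The flows $(m_xq_x(a))_{x,a}$, without the stationarity requirement, form a compact convex set. The function

$$\sum_xm_x\big[\operatorname{Ent}(q_x)+\langle q_x,b\rangle_x-b(x)\big]$$

is continuous and concave in the flow, and affine in $b$. The minimax theorem lets us exchange its maximum over flows with its infimum over $b$. That infimum is $-\infty$ unless the flow is invariant. Thus the minimax value is at most $g(\pi)$, and some $b$ satisfies (12). □

### B.2 CONSTRUCTING THE SELECTION

Choose a plan attaining $\Phi_x(\rho)$. Since $\rho$ is not critical, we can take $g(\pi)<\rho_1<\rho_2<\rho$. Let $b$ solve (12) at rate $\rho_1$.

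At each continuing state $z$, let $\mu_z$ maximize $\operatorname{Ent}(q)+\langle q,b\rangle_z$ over $K_z^{\pi(z)}$. Differentiating toward any other $q$ in this convex set gives

$$\sum_aq(a)\big[-\log\mu_z(a)+b(za)\big]\le\operatorname{Ent}(\mu_z)+\langle\mu_z,b\rangle_z\le\rho_1+b(z). \tag{13}$$

Here $q$ is supported within the support of $\mu_z$, since otherwise the directional derivative would be $+\infty$.

Put $D=H-\lceil\sqrt H\rceil$. Call a history of length at most $D$ *covered* if its proper prefixes end at continuing states and its probability under $\mu$ is at least $e^{-\rho_2H}$. Select each covered history of length less than $D$ at which $\pi=1$. In the subtree of each covered history of length $D$, use the best unrestricted selection. There are at most $e^{\rho_2H}$ covered histories of each length. The total size is therefore $e^{\rho_2H+O(\sqrt H)}\le e^{\rho H}$ for large $H$.

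Fix any feasible student. Stop when it reaches a stop state, an uncovered history, or time $D$. Until then its envelopes are those of $\pi$. By (13),

$$-\log\mu(h_t)+b(x_t)-\rho_1t$$

is a supermartingale with bounded increments. Azuma's inequality shows that the stopped history is uncovered with probability $e^{-\Omega(H)}$.

In all other cases, the continuation value is at most $v^-+o(1)$ at time $D$, or $v^++o(1)$ at an earlier stop state. By (6), it is at most $R_\pi+o(1)$. Since $R_\pi(x_t)$ is also a stopped supermartingale, the certificate is at most $R_\pi(x)+o(1)$.

### B.3 EXTRACTING A PLAN FROM A STOPPING GAME

For the converse, choose new rates $\rho<\rho_1<\rho_2$ with $\Phi_x(\rho_2)=\Phi_x(\rho)$. Fix $c>0$ and set $\varepsilon=c/H$. Let $f_H$ solve

$$f(z)=\min\Big\{v^+(z),\ \max\Big\{v^-(z),\ \min_\sigma\max_{q\in K_z^\sigma}\big[\varepsilon(\operatorname{Ent}(q)-\rho_2)+\langle q,f\rangle_z\big]\Big\}\Big\}. \tag{14}$$

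A solution exists because the right side is a continuous self-map of the box $[v^-,v^+]$.

Define a plan that stops where $f_H=v^+$ and otherwise uses a minimizing label in (14). Given any sequence of horizons, pass to a subsequence on which this plan is a fixed $\pi$ and $f_H\to f$. It suffices to prove the lower bound on such subsequences.

At continuing states, $f_H/\varepsilon$ satisfies (12) at rate $\rho_2$. Thus $g(\pi)\le\rho_2$. The limit $f$ satisfies (6), so

$$f(x)\ge R_\pi(x)\ge\Phi_x(\rho). \tag{15}$$

### B.4 A STUDENT AGAINST AN ARBITRARY SELECTION

Let $q^{z,\sigma}$ attain the inner maximum in (14). Whenever $f_H(z)>v^-(z)$, both labels satisfy

$$\varepsilon\big(\operatorname{Ent}(q^{z,\sigma})-\rho_2\big)+\langle q^{z,\sigma},f_H\rangle_z\ge f_H(z). \tag{16}$$

Fix any $M$ with $|M|\le e^{\rho H}$. The student uses $q^{z,\sigma}$ for its current state and actual label. Let $\theta$ be the first time at which $f_H=v^-$, or $D=H-\lceil\sqrt H\rceil$ if that comes earlier. By (16), each step before $\theta$ decreases the conditional mean of $f_H$ by at most $\varepsilon\log|A|$. Hence

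$$\mathbb Ef_H(x_\theta)\ge f_H(x)-c\log|A|. \tag{17}$$

All estimates below are uniform in $M$.

**Few labels increase the limiting value.** Call $(z,\sigma)$ *costly* if $T_\sigma f(z)>f(z)$. There are finitely many pairs, so all these gaps are at least some $\gamma>0$. Put $\eta=\|f_H-f\|_\infty=o(1)$. At a costly pair,

$$\langle q^{z,\sigma},f_H\rangle_z\ge T_\sigma f_H(z)-\varepsilon\log|A|\ge f_H(z)+\gamma/2$$

for large $H$. Since $0\le f_H\le1$, the number $J$ of costly steps before $\theta$ satisfies

$$\mathbb EJ\le2(1+c\log|A|)/\gamma.$$

**The other steps accumulate entropy.** Put $b=(f_H-f)/\varepsilon$ and $\beta=\|b\|_\infty=\eta H/c=o(H)$. At a pair that is not costly, $\langle q^{z,\sigma},f\rangle_z\le f(z)$. Subtracting this from (16) gives

$$\operatorname{Ent}(q^{z,\sigma})-\rho_2+\langle q^{z,\sigma},b\rangle_z-b(z)\ge0. \tag{18}$$

At a costly pair, the left side is at least $-\rho_2-2\beta$.

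Divide time into blocks of length $\ell=\lceil\sqrt{(1+\beta)H}\rceil$. Then $\beta=o(\ell)$ and $\ell=o(H)$. Let $Y_i$ be the sum of $\operatorname{Ent}(q_{h_t})-\rho_2$ over the times $t<\theta$ in block $i$. Let $J_i$ count the costly steps among them, and let $\mathcal F_i$ be the past at the start of that block. Telescoping (18) gives

$$\mathbb E[Y_i\mid\mathcal F_i]\ge-2\beta-(\rho_2+2\beta)\mathbb E[J_i\mid\mathcal F_i].$$

The negative parts of these conditional means have expected sum at most

$$2\beta\lceil H/\ell\rceil+(\rho_2+2\beta)\mathbb EJ=o(H).$$

Moreover, $|Y_i|=O(\ell)$. The martingale $\sum_i(Y_i-\mathbb E[Y_i\mid\mathcal F_i])$ therefore has variance $O(H\ell)=o(H^2)$. By Markov's and Chebyshev's inequalities, with probability $1-o(1)$,

$$\sum_{t<\theta}\operatorname{Ent}(q_{h_t})\ge\rho_2\theta-o(H).$$

Together with (10), this shows that, with probability $1-o(1)$, either $\theta<D$ or $q(h_D)\le e^{-\rho_1H}$.

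**The student secures the value.** At most $e^{\rho H}$ histories of length $D$ have a selected history in their subtree. Those of probability at most $e^{-\rho_1H}$ have total mass $o(1)$. Thus, outside an event of probability $o(1)$, one of two cases holds.

If $\theta<D$, the continuation value is at least $v^-(x_\theta)-o(1)=f_H(x_\theta)-o(1)$. If $\theta=D$, the subtree has no selected history, and its value is at least $v^+(x_\theta)-o(1)\ge f_H(x_\theta)-o(1)$.

By (15) and (17),

$$\mathcal R(M)\ge\Phi_x(\rho)-c\log|A|-o(1).$$

Since $c>0$ was arbitrary, the theorem follows. □

## C PROOFS OF THE POLYNOMIAL RESULTS

### C.1 AN ESCAPE LEMMA

Suppose each node in a finite set $Y$ has a compact set of available transition laws. A *trap* is a nonempty subset in which every node has a law supported within that subset.

**Lemma 7.** *If $Y$ contains no trap, the number of transitions before leaving $Y$ has a geometric tail, uniformly over all adaptive choices and mixtures of available laws.*

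*Proof.* Some node has no law supported in $Y$. By compactness, all its laws leave $Y$ with probability bounded below. Remove this node and repeat. This orders the nodes so that every transition leaves $Y$ or reaches an earlier node with probability at least a common $c>0$. From any position, the probability of making $|Y|$ further transitions within $Y$ is therefore at most $1-c^{|Y|}$. □

If $g(\pi)=0$, the continuing states outside the idle cycles contain no trap. Indeed, a trap would carry an invariant pair, and every invariant pair is supported on idle cycles.

### C.2 PROOF OF THEOREM 3(a)

We induct on $d$, simultaneously for all starting states. At level $-1$ use the empty selection, whose value tends to $\Psi_{-1}$.

Let $w=\Psi_{d-1}$ and choose a plan attaining $\Psi_d(x)$. Put $f=R_\pi^w$ and fix $\delta>0$. Choose $N$ so that, with at least $N$ steps remaining, the level-$(d-1)$ selections have value at most $w+\delta$ and the unrestricted optima have value at most $v^-+\delta$. By Lemma 7, choose $N_0$ so that every student following $\pi$ reaches a stop state or idle cycle within $N_0$ steps with probability at least $1-\delta$.

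For $H\ge N+N_0$, construct the selection as follows.

1. Follow the labels of $\pi$ until reaching a stop state or an idle cycle. Abandon a branch that reaches neither within $N_0$ steps.
2. At a stop state, attach a level-$(d-1)$ selection.
3. On an idle cycle, follow $\pi$ along the idle actions until $N$ steps remain, and then attach an unrestricted optimum. After each earlier non-idle action, attach a level-$(d-1)$ selection.

The first stage has a bounded number of branches. For $d\ge1$, each uses $O(H)$ selected histories along its cycle and $O(H)$ subproblems of cost $O(H^{d-1})$. For $d=0$, the cycles and subproblems use no selected histories. The final unrestricted pieces have bounded size. The total is $O(H^d)$.

Stop when a subproblem is attached or the branch is abandoned. By (8), the process $f(x_t)$, replaced by $w(x_t)$ upon a departure in stage 3, is a supermartingale under every feasible student. Each attached selection has value at most the stopped process plus $\delta$. Abandonment has probability at most $\delta$. The certificate is thus at most $\Psi_d(x)+2\delta$. □

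### C.3 PROOF OF THEOREM 3(b)

The assertion also holds at $d=-1$, because a budget $o(1)$ eventually permits only the empty selection. Assume it at $d-1$, and put $w=\Psi_{d-1}$.

Given $B=B_H=o(H^{d+1})$, choose positive numbers $\kappa,\varepsilon$, depending on $H$, with

$$\kappa H\to\infty,\qquad \kappa/\varepsilon\to0,\qquad \varepsilon\le H^{-1/2},\qquad \varepsilon B=o(H^d). \tag{19}$$

For example, take $\varepsilon=\omega/H$ and $\kappa=\sqrt\omega/H$, where $\omega\to\infty$ slowly enough.

**The auxiliary game.** Put $\varphi(q)=1-\max_aq(a)$. At state $z$ with label $\sigma$, allow two kinds of move.

An *ordinary move* uses $q\in K_z^\sigma$ and has score $\langle q,f\rangle_z+\varepsilon\varphi(q)$.

A *waiting move* chooses $e_a,q\in K_z^\sigma$ and uses the feasible distribution $(1-\varepsilon)e_a+\varepsilon q$. Drawing an action other than $a$ is a *departure*, which ends the auxiliary game with payoff $w$. Its score is

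$$f(za)+\varepsilon\sum_{a'\ne a}q(a')\big[w(za')-f(za)\big].$$

Let $G_\sigma f(z)$ be the largest score plus $\varepsilon\sigma\mathbf 1\{d=0\}-\kappa$. As in (14), there is a fixed point

$$f_H=\min\big\{w,\ \max\{v^-,\ \min_\sigma G_\sigma f_H\}\big\}. \tag{20}$$

**Its limits dominate $\Psi_d$.** Define a plan that stops where $f_H=w$ and otherwise uses a minimizing label. Pass to a subsequence on which this plan is a fixed $\pi$ and $f_H\to f$. At continuing states, $f_H\ge G_{\pi(z)}f_H$.

Average the ordinary-move inequalities over any invariant pair of $\pi$. This gives

$$\sum_zm_z\big[\varphi(q_z)+\pi(z)\mathbf 1\{d=0\}\big]\le\kappa/\varepsilon\longrightarrow0.$$

The pair does not depend on $H$, so the left side is zero. Hence $g(\pi)=0$, and for $d=0$ every idle cycle has label 0. The plan is therefore admissible in the definition of $\Psi_d$.

On an idle cycle, $f_H(z)\ge f_H(za_z)-\kappa$. Thus $f_H$ varies by at most $|X|\kappa$ around the cycle, and $f$ is constant there. The waiting-move inequalities give, for each $q\in K_z^{\pi(z)}$,

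$$\sum_{a\ne a_z}q(a)\big[w(za)-f_H(za_z)\big]\le(|X|+1)\kappa/\varepsilon.$$

In the limit this is the cycle inequality in (8). The other inequalities in (8), and $f\ge v^-$, follow directly from (20). Therefore $f\ge R_\pi^w\ge\Psi_d$.

**A student attains the limit.** Fix $|M|\le B$. Let the student use a move of largest score for the actual label. Stop at the first time $\theta$ at which one of the following occurs, breaking ties in this order:

1. a departure;
2. $f_H(x_t)=v^-(x_t)$;
3. the sum of $\varphi(q)$ over ordinary moves reaches $\log^2H$;
4. $t=\lfloor H/2\rfloor$.

Let $Y=w(x_\theta)$ in case 1 and $Y=f_H(x_\theta)$ otherwise. Before stopping, $f_H\le G_\sigma f_H$ for both labels. The total of the positive bonuses along a path is at most

$$\varepsilon(\log^2H+1)+\varepsilon B\mathbf 1\{d=0\}=o(1).$$

Summing the one-step inequalities gives

$$\mathbb EY\ge f_H(x)+\kappa\,\mathbb E\theta-o(1). \tag{21}$$

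Since $Y\le1$, we have $\mathbb E\theta=O(1/\kappa)=o(H)$. Case 4 thus has probability $o(1)$.

It remains to compare $\mathcal R_M(h_\theta)$ with $Y$. The stopped histories have disjoint subtrees, each with at least $H/2$ steps remaining.

In case 1, each stopped history has probability at most $\varepsilon$. By (19), choose $B'>0$ with $\varepsilon B=o(B')$ and $B'=o(H^d)$. At most $B/B'$ of these subtrees contain more than $B'$ selected histories. Their total probability is $o(1)$. In the others, the induction hypothesis gives continuation value at least $w(x_\theta)-o(1)$. This is uniform because there are finitely many states and the remaining horizons lie between $H/2$ and $H$.

In case 2, the continuation value is at least $v^-(x_\theta)-o(1)=Y-o(1)$.

In case 3, each stopped history has probability at most $e^{-\log^2H}$, because $q(a)\le e^{-\varphi(q)}$. At most $B$ such subtrees contain a selected history, so their total probability is $o(1)$. The others have value at least $v^+(x_\theta)-o(1)\ge Y-o(1)$.

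Consequently, by (21),

$$\mathcal R(M)\ge\mathbb EY-o(1)\ge f_H(x)-o(1)\ge\Psi_d(x)-o(1).$$

Every sequence of horizons has a subsequence to which this argument applies. This proves the assertion. □

### C.4 PROOF OF THEOREM 4

A polynomial budget is eventually below $e^{\rho H}$ for every $\rho>0$. Theorems 2 and 3(a) therefore give $\Psi_d(x)\ge\Phi_x(0)$ for all $d$.

Now assume closed exits, and choose a plan with $g(\pi)=0$ and $R_\pi(x)=\Phi_x(0)$. Call a step *active* unless it takes the idle action at a state on an idle cycle.

**The expected number of active steps is bounded.** Collapse each idle cycle to one node. Its available laws are the conditional exit laws at its states, which form a compact set by assumption. At every other continuing state, keep the original envelope. Conditional on occurring, each active step follows a mixture of these laws.

The collapsed system has no trap. Otherwise, choose a law staying in the trap at each of its nodes. At a cycle node, realize that exit law by a distribution in the appropriate state's envelope, and use idle actions at the cycle's other states. This defines a stationary policy on a closed set of continuing states, so it has an invariant pair. That pair must traverse an idle cycle using only idle actions. But every idle cycle in the set has a state that takes a non-idle action with positive probability, a contradiction.

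By Lemma 7, every student following $\pi$ takes at most $C_\pi$ active steps in expectation before reaching a stop state, where $C_\pi$ is independent of $H$.

**Truncating these steps gives a polynomial selection.** Fix $\delta>0$ and an integer $J\ge1$. Choose $N$ so that both sequences in (4) are within $\delta$ of their limits from time $N$ onward. Follow $\pi$ until reaching a stop state, exceeding $J$ active steps, or having $N$ steps left. In the last case, provided there were at most $J$ active steps, attach an unrestricted optimum.

A history is determined by its length and by the times and actions of its active steps. The selection therefore has size $O(H^{J+1})$. The supermartingale $R_\pi(x_t)$ and Markov's inequality bound its certificate by $R_\pi(x)+\delta+C_\pi/J$. Theorem 3(b) gives

$$\Psi_{J+1}(x)\le\Phi_x(0)+\delta+C_\pi/J.$$

Letting $J\to\infty$ and $\delta\to0$ proves equality.

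**The listed envelopes have closed exits.** The condition is vacuous when the envelope contains no point mass. With two actions there is at most one exit law from each point mass. For a polytope, the exit laws form the convex hull of the exit laws of its vertices other than $e_a$.

Suppose $e_a$ belongs to $\{q:D_{\rm KL}(q\|\bar q)\le\delta\}$. For every distribution $\nu$ on $\operatorname{supp}(\bar q)\setminus\{a\}$,

$$D_{\rm KL}\big((1-t)e_a+t\nu\,\|\,\bar q\big)=D_{\rm KL}(e_a\|\bar q)+t\log t+O(t).$$

This is at most $\delta$ for small $t>0$. The exit laws are thus all distributions on that set of actions. Finally, $\{q:D_{\rm KL}(\bar q\|q)\le\delta\}$ contains $e_a$ only when $\bar q=e_a$, in which case it is the polytope $\{q:q(a)\ge e^{-\delta}\}$. □
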